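# When Do Low-Dimensional Cutting Planes Give the Convex Envelope of a Bilinear Expression?

Claude

*Autonomous unpublished manuscript*

Global solvers for mixed-integer quadratically-constrained quadratic programs tighten the McCormick relaxation using semidefinite cuts and cuts on a few variables. Misener, Smadbeck and Floudas determined the sign patterns for which no such cut is needed. We ask when low-dimensional cuts, or any small family of cuts in the terms $x_i$ and $x_ix_j$, give the convex envelope over a box for every bilinear expression with a given sign pattern.

For 3-connected sign patterns of large average degree $\delta$, we prove a dichotomy. If the pattern has no odd $K_4$, triangle inequalities are known to suffice. If it has one, every sufficient family contains $2^{\Omega(\sqrt\delta)}$ cuts of dimension $\Omega(\sqrt\delta)$, even when all semidefinite cuts are supplied free. For a fully dense pattern on $n$ variables, the dimension required is therefore at most 3 or is $\Omega(\sqrt n)$. The obstruction is a planar expression with only three positive coefficients.

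We also treat unrestricted signs on a minor-closed class of graphs, with new bilinear terms allowed. There, cuts of bounded dimension suffice if and only if polynomially many cuts suffice, and this happens if and only if the class excludes a wheel.

**Keywords:** bilinear functions, convex envelopes, cutting planes, signed graphs, global optimisation

**AMS Subject Classification:** 90C26, 90C20, 90C57, 05C22

## 1. Introduction and Problem Definition

Misener, Smadbeck and Floudas [13] developed the branch-and-cut framework of the solver GloMIQO 2. It combines McCormick inequalities, reformulation-linearisation (RLT) equations, $\alpha$BB cuts, and facets of convex envelopes in at most seven variables. This paper determines how far cuts of this kind can go on a bilinear expression over a box.

We consider

$$f(x)=\sum_{i<j}Q_{ij}\,x_ix_j+a\cdot x+b,\qquad x\in[0,1]^n. \tag{1}$$

Any box with nonempty interior can be scaled to the unit cube without changing the signs of the $Q_{ij}$. Replacing each product $x_ix_j$ by a variable $w_{ij}$ gives the linearisation $f(x,w)$. The termwise relaxation imposes the McCormick inequalities

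$$\max\{0,\ x_i+x_j-1\}\le w_{ij}\le\min\{x_i,\ x_j\}. \tag{2}$$

Theorem 3.10 of [13] shows that (2) gives the convex envelope of $f$ exactly when no cycle of bilinear terms has an odd number of positive coefficients. When that test fails, a solver generates cuts of increasing dimension. This raises two questions: (i) For which sign patterns does some bounded dimension reach the envelope? (ii) Where none does, could a small family of high-dimensional cuts reach it instead?

We answer both questions in two settings.

- **Prescribed signs on a dense 3-connected graph (Theorem 3.5).** Either cuts of dimension three suffice, or both the dimension and the logarithm of the number of cuts must grow with the square root of the average degree. Semidefinite cuts do not change the second conclusion.
- **Unrestricted signs on an arbitrary graph (Theorem 3.8).** The dimension required is bounded above and below by unbounded functions of the largest wheel minor. A wheel minor also forces a number of cuts exponential in the size of the wheel.

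The lower bounds are unconditional. They apply to every family of inequalities in $(x,w)$ that is valid over the box, including families that use products absent from $f$. All results concern exact envelopes without side constraints. We do not classify sparse patterns with prescribed signs.

Section 2 reviews earlier work, and Section 3 states the main theorems. Section 4 constructs expressions that need high-dimensional cuts. Section 5 proves the main theorems, and Section 6 concludes.

## 2. Literature Review

Padberg [14] introduced the Boolean quadric polytope and its triangle and clique inequalities. Barahona and Mahjoub [1] found cycle and bicycle wheel facets of the closely related cut polytope. The exactness test for (2) in [13] derives from a theorem of Crama [4]. Boland et al. [2] showed that the worst ratio between the McCormick gap and the convex hull gap has order $\sqrt n$. Gupte et al. [9] identified sufficient inequalities for several special graphs.

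The closest work concerns dimension three. Guenin [8] characterised the signed graphs for which odd cycle inequalities are sufficient. Weller [18] used that theorem to determine when triangle inequalities are exact for a sign pattern; see also Michini [12]. Rowland, Pacchiano and Weller [15] studied higher-order relaxations, which introduce products of three or more variables. Watanabe et al. [17] recently characterised the graphs on which a semidefinite constraint strengthens the RLT relaxation.

Exponential lower bounds are known for every extended formulation of the full Boolean quadric polytope [6]. They do not cover the patterns that drive our first theorem, because those patterns have small extended formulations and can be optimised with eight minimum cut computations. Algorithmic results for graphs with restricted odd cycles [3] likewise leave open what can be achieved in the variables $(x,w)$.

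Our results differ from this work as follows:

- They treat cuts of every dimension.
- They bound the number of cuts as well as their dimension.
- The lower bound for prescribed signs holds for *every* sufficiently dense 3-connected pattern that fails the known test for triangle inequalities.

The positive half of Theorem 3.5 is due to [8, 18], and the wheel inequality in Section 4.3 is due to [1]. Our main construction is assembled from Padberg's inequalities. Its index set is a discretised triangle with three terminals, a shape also used for the multiway cut problem [10].

## 3. Bilinear Expressions as Signed Graphs

**Definition 3.1:** A *sign pattern* $\Sigma$ is a loopless graph on the variables in which each edge is *odd* or *even*. An expression has pattern $\Sigma$ if it is the sum of an affine function and terms $q_e\,x_ix_j$, one for each edge $e=ij$, where $q_e\ge0$ on odd edges and $q_e\le0$ on even edges. Parallel edges are permitted. Degrees and connectivity refer to the underlying simple graph.

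A path or cycle is *odd* if it has an odd number of odd edges. An *odd $K_4$* is a subdivision of $K_4$ in which the four cycles corresponding to triangles are all odd. Its four nodes of degree three are its *branch nodes*, and the six paths joining them are its *segments*.

*Switching* at a node changes the parity of every incident edge. It corresponds to the substitution $x_i\mapsto1-x_i$ and preserves the parity of cycles. A *minor* of $\Sigma$ is obtained by switching, deleting nodes or edges, and contracting even edges.

**Definition 3.2:** A *cut* is an expression $g$ of the form (1) that is nonnegative on $\{0,1\}^n$. It gives the valid inequality $g(x,w)\ge0$. Its *dimension* is the number of variables on which it depends. A *semidefinite cut* is the square of an affine function, with each $x_i^2$ replaced by $x_i$.

A finite family $\mathcal F$ of cuts *closes* $\Sigma$ if every nonnegative expression with pattern $\Sigma$ is a nonnegative combination of members of $\mathcal F$ and the constant 1. It *closes $\Sigma$ semidefinitely* if this holds when all semidefinite cuts may be used as well.

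A facet of the envelope of an aggregation of $k$ variables is a cut of dimension at most $k$. The convex and $\alpha$BB cuts of [13] become sums of semidefinite cuts when $x_i^2$ is replaced by $x_i$. For fixed $k$, the cuts of dimension at most $k$ are generated by $O(n^k)$ of their members, because the cuts on a fixed set of variables form a polyhedral cone.

The next lemma gives the meaning of Definition 3.2 for a solver.

**Lemma 3.3:** *Suppose $\mathcal F$ contains the inequalities (2) for all pairs. Then $\mathcal F$ closes $\Sigma$ if and only if, for every $f$ with pattern $\Sigma$ and every $x\in[0,1]^n$,*

$$\min_w\{f(x,w):\ g(x,w)\ge0\ \ \forall g\in\mathcal F\}$$

*equals the convex envelope of $f$ at $x$. The same holds with the semidefinite cuts added on both sides.*

*Proof.* ($\Rightarrow$) Apply the definition to $f-h$ for each affine underestimator $h$ of $f$.

($\Leftarrow$) If $f\ge0$, then $f(x,w)\ge0$ throughout the relaxation. By duality, $f$ lies in the closure of the cone generated by the cuts and the constant 1. For $\mathcal F$ alone this cone is polyhedral, and hence closed.

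It remains closed when the semidefinite cuts are added. Indeed, all summands are nonnegative on $\{0,1\}^n$, so in a convergent sequence of sums the polyhedral parts and the semidefinite parts are separately bounded. A bounded sum of squares of affine functions has a bounded Gram matrix. We may therefore pass to a subsequence in which both parts converge. ∎

**Lemma 3.4:** *Let $\Sigma'$ be a minor of $\Sigma$. Suppose every family closing $\Sigma'$ semidefinitely has at least $m$ members of dimension at least $k$. Then the same is true of $\Sigma$.*

*Proof.* It is enough to consider a single operation. In each case we give a substitution that turns a family for $\Sigma$ into a family for $\Sigma'$. The substitution maps semidefinite cuts to semidefinite cuts and never increases dimension.

Edge deletion needs no substitution. For node deletion use $x_i=0$, and for switching use $x_i\mapsto1-x_i$.

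Suppose the even edge $ij$ is contracted, and let $f'\ge0$ have pattern $\Sigma'$. Place each bilinear term of $f'$ on the edge of $\Sigma$ from which it came, and place the linear term of the merged node on $i$. Add $M(x_i+x_j-2x_ix_j)$. For large $M$ the result is nonnegative and has pattern $\Sigma$. Decompose it into cuts and substitute $x_j=x_i$. ∎

Our first main result concerns prescribed signs.

**Theorem 3.5:** *Let $\Sigma$ be a 3-connected sign pattern with average degree at least $900(R+1)^2$, where $R$ is a positive integer.*

*(a) If $\Sigma$ contains no odd $K_4$, then the McCormick and triangle inequalities, which have dimension at most 3, close $\Sigma$.*

*(b) If $\Sigma$ contains an odd $K_4$, then every family that closes $\Sigma$, even semidefinitely, has at least $2^{R/6}$ members of dimension at least $R/6$.*

Part (a) is known and needs neither connectivity nor density [8, 18]. Part (b) is proved in Section 5.2.

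**Corollary 3.6:** *Let $\Sigma$ be a 4-connected sign pattern without parallel edges and with average degree at least $900(R+1)^2$. The least $k$ for which the cuts of dimension at most $k$ close $\Sigma$ is:*

- *at most 2, if $\Sigma$ has no odd cycle;*
- *exactly 3, if $\Sigma$ has an odd cycle and some node lies on every odd cycle;*
- *at least $R/6$, otherwise.*

*Proof.* Cuts of dimension at most 2 are generated by (2), so the distinction between 2 and 3 is Theorem 3.10 of [13]. No node of an odd $K_4$ lies on all its odd cycles, so Theorem 3.5(a) applies in the second case.

By the decomposition theorem in [7], a 4-connected simple signed graph with no odd $K_4$ is planar or has a node on every odd cycle. The degree assumption excludes planarity. Hence Theorem 3.5(b) applies in the third case. ∎

**Example 3.7:** Let every pair of the $n$ variables be joined by one edge, with $n$ large. If all edges are even, then (2) suffices. If the odd edges form a star, then triangle inequalities suffice. If the odd edges form a triangle, then $2^{\Omega(\sqrt n)}$ cuts of dimension $\Omega(\sqrt n)$ are needed. For large $n$, there is no such pattern that is closed by cuts of dimension seven but not by cuts of dimension three.

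Our second main result concerns unrestricted signs. For a graph $G$, let $G^\pm$ be the pattern with one odd edge and one even edge in place of each edge of $G$. The wheel $W_N$ is a cycle of length $N$ together with a hub adjacent to all its nodes.

**Theorem 3.8:**

*(a) For every $N\ge3$ there is a $k$ such that, whenever $G$ has no $W_N$ minor, the cuts of dimension at most $k$ close $G^\pm$. These cuts may use products that are not edges of $G$.*

*(b) If $G$ has a $W_N$ minor with $N\geq 3$ odd, then every family that closes $G^\pm$, even semidefinitely, has at least $2^N$ members of dimension at least $N+1$.*

**Corollary 3.9:** *For a minor-closed class of graphs, the following are equivalent:*

1. *Cuts of bounded dimension close $G^\pm$ for every $G$ in the class.*
2. *For every $G$ in the class, a family of polynomially many cuts closes $G^\pm$ semidefinitely.*
3. *The class excludes some wheel.*

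*Proof.* Bounded dimension gives polynomially many generating cuts, so (1) implies (2). Theorem 3.8(b), applied to the wheels themselves, shows that (2) implies (3). Theorem 3.8(a) shows that (3) implies (1). ∎

## 4. Classes of Expressions Requiring High-Dimensional Cuts

Both constructions use the same observation. If a nonnegative expression $f$ is a sum of cuts, then each of these cuts vanishes at every zero of $f$.

### 4.1. The Honeycomb Expression

Fix $R\ge1$. Write $|p|$ for the coordinate sum of a vector $p$, and $e_1,e_2,e_3$ for the unit vectors of $\mathbb Z^3$. Let

$$U=\{u\in\mathbb Z_{\ge0}^3:\ |u|=R\},\qquad V=\{v\in\mathbb Z_{\ge0}^3:\ |v|=R-1\}.$$

Join $u\in U$ to $v\in V$ by an edge of *colour* $j$ when $u=v+e_j$. The resulting graph is a triangular patch of the hexagonal lattice, which we call the *honeycomb*.

Each $v\in V$ has one edge of each colour. A node $u\in U$ has an edge of colour $j$ exactly when $u_j\ge1$. Thus each colour class matches $V$ into $U$. Moreover,

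$$|V|=\tfrac12R(R+1),\qquad |U|-|V|=R+1. \tag{3}$$

**Definition 4.1:** The pattern $H_R$ consists of the honeycomb and three *terminals* $t_1,t_2,t_3$. Terminal $t_j$ is adjacent to every $u\in U$ with $u_j=0$, and the terminals are adjacent to one another. The three edges between terminals are odd. All other edges are even.

The pattern $H_R$ is planar and has $(R+1)^2+3$ nodes.

Let $x_p$ be the variable of honeycomb node $p$, and put $s=t_1+t_2+t_3$. For a variable $z$, and for an edge $e=uv$ of colour $j$ with $u\in U$, define

$$P(z)=\tfrac12(s-1)(s-2)+(s-1)(1-z),\qquad T_e=t_j(x_u-x_v)+x_v-x_ux_v .$$

Here squares of binary variables are reduced, so both expressions are bilinear. They are a clique inequality and a triangle inequality of [14]. In particular,

$$T_e=x_u(1-x_v)\ \text{ if }t_j=1,\qquad T_e=x_v(1-x_u)\ \text{ if }t_j=0. \tag{4}$$

The *honeycomb expression* is

$$f_R=\sum_{u\in U}P(x_u)-\sum_{v\in V}P(x_v)+\sum_eT_e. \tag{5}$$

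**Lemma 4.2:** *The expression $f_R$ has pattern $H_R$ and is nonnegative.*

*Proof.* The coefficient of $t_it_j$ is $R+1$, and the coefficient of each honeycomb edge is $-1$. For $v\in V$, the coefficient of $t_jx_v$ is $1-1=0$. For $u\in U$, the coefficient of $t_jx_u$ is $0$ if $u_j\ge1$ and $-1$ if $u_j=0$. So the pattern is $H_R$.

Every $T_e$ is nonnegative. We consider three cases.

If $s=1$, then $P$ vanishes identically, and $f_R\ge0$.

If $s=0$, then $P(z)=z$ and $T_e\ge x_v-x_u$. Summing over the edges of one colour gives $\sum_eT_e\ge\sum_Vx_v-\sum_Ux_u$, so $f_R\ge0$.

If $s\ge2$, choose $s-1$ colours $j$ with $t_j=1$. On edges of these colours, $T_e\ge(1-x_v)-(1-x_u)$. Therefore

$$\sum_eT_e\ \ge\ (s-1)\Big(\sum_V(1-x_v)-\sum_U(1-x_u)\Big).$$

It follows that $f_R\ge\frac12(s-1)(s-2)(R+1)\ge0$. ∎

We next describe some zeros of $f_R$. For $j\in\{1,2,3\}$, direct the edges of colour $j$ from $U$ to $V$, and all other honeycomb edges from $V$ to $U$. Each arc either lowers coordinate $j$ by one or raises another coordinate by one. The orientation is therefore acyclic, and reachability defines a partial order $\preceq_j$ satisfying

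$$p\preceq_jq\quad\Longrightarrow\quad q_j\le p_j\ \text{ and }\ q_i\ge p_i\ \ (i\ne j). \tag{6}$$

By (4), $f_R$ vanishes at the following points:

- **(Z1)** $t=e_j$, and $x$ is the indicator vector of an upward closed set of $\preceq_j$.
- **(Z2)** $s=2$, and $x_p=1$ for every $p$.

For each $j$, the vectors $x$ in (Z1) affinely span $\mathbb R^{U\cup V}$, because we can pass from the empty set to the full set by adding one node at a time. So the points (Z1) span the hyperplane $s=1$. Together with (Z2), they span the whole space. In particular, **no nonzero semidefinite cut vanishes on all zeros of $f_R$.**

**Lemma 4.3:** *Let $g$ be an expression of the form (1) that vanishes on (Z1) and (Z2). Then $g$ has a unique representation*

$$g=\sum_e\lambda_eT_e+(s-1)\sum_{p\in U\cup V}\gamma_p(1-x_p)+\varphi(t), \tag{7}$$

*and $\varphi(t)=0$ whenever $s=2$.*

*Proof.* Suppose distinct nodes $p$ and $q$ are comparable in all three orders. By (6), no two coordinates of $q-p$ have strictly opposite signs. Since $|p|$ and $|q|$ differ by at most one, $q-p=\pm e_j$ for some $j$. Thus $p$ and $q$ are adjacent.

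Consequently, two nonadjacent nodes $p,q$ are incomparable in some order $\preceq_j$. Let $A$ be the set of nodes strictly above $p$ or strictly above $q$ in that order. The four sets

$$A,\quad A\cup\{p\},\quad A\cup\{q\},\quad A\cup\{p,q\}$$

are upward closed. The second difference of $g$ over the corresponding points (Z1) is the coefficient of $x_px_q$. That coefficient is therefore zero.

Hence there are unique numbers $\lambda_e$ such that $g-\sum_e\lambda_eT_e$ contains no product of two honeycomb variables. Write this difference as

$$\varphi(t)+\sum_p\ell_p(t)(1-x_p),$$

where each $\ell_p$ is affine. It vanishes on (Z1). Since the vectors $x$ in (Z1) affinely span, $\ell_p(e_j)=0$ for $j=1,2,3$. Thus $\ell_p=\gamma_p(s-1)$ for a unique $\gamma_p$. Evaluating at (Z2) gives the claim about $\varphi$. ∎

For $f_R$ itself, $\lambda_e=1$ on every edge, $\gamma_u=1$ on $U$, and $\gamma_v=-1$ on $V$.

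### 4.2. Dimension and Number of the Cuts

**Theorem 4.4:** *Whenever $f_R$ is written as a sum of cuts, one of the cuts depends on at least $R/6$ honeycomb variables.*

*Proof.* Each summand $g$ has the form (7). Its *components* are the connected components of the graph on $U\cup V$ formed by the edges with $\lambda_e\ne0$. Let $k$ be the largest number of nodes in a component of any summand.

The coefficients $\lambda_e$ sum to 1 over the summands, so $k\ge2$. A summand depends on every node of each component with at least two nodes. It is therefore enough to prove $k\ge R/6$.

Fix a summand $g$, a component $C$ of $g$, an index $i$ and an integer $\tau$. Set $t_i=0$ and set the other two terminals to 1. Set $x_p=0$ if $p\in C$ and $p_i\le\tau$, and set $x_p=1$ otherwise.

We claim that $T_e=0$ at this point for every edge with $\lambda_e\ne0$. Outside $C$, both ends of such an edge have value 1. Inside $C$, the ends of an edge of colour $j\ne i$ have equal $i$-th coordinates, and hence equal values. For an edge $uv$ of colour $i$ inside $C$, we have $v_i=u_i-1$, so $x_u=0$ implies $x_v=0$. The claim follows from (4).

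Since $s=2$ and $g\ge0$, equation (7) gives

$$\sum_{p\in C:\ p_i\le\tau}\gamma_p\ \ge0. \tag{8}$$

For large $\tau$, this says that $\sum_{p\in C}\gamma_p\ge0$.

Choose a node $b\in C$. All $p\in C$ satisfy $|p_i-b_i|\le k-1$. Sum (8) over $\tau=b_i-k+1,\dots,b_i+k-1$ to obtain

$$\sum_{p\in C}\gamma_p\,(k+b_i-p_i)\ge0.$$

Now sum over $i=1,2,3$, and add the nonnegative quantity $(R-|b|)\sum_{p\in C}\gamma_p$. The coefficient of $\gamma_p$ becomes $3k+R-|p|$, which equals $3k$ on $U$ and $3k+1$ on $V$. Therefore

$$3k\sum_{p\in C}\gamma_p+\sum_{p\in C\cap V}\gamma_p\ \ge0. \tag{9}$$

Finally, sum (9) over all components of all summands. By uniqueness in Lemma 4.3, the coefficients $\gamma_p$ add up to those of $f_R$. Using (3),

$$0\le3k\,(|U|-|V|)-|V|=(R+1)\Big(3k-\frac R2\Big).$$

Hence $k\ge R/6$. ∎

**Illustration 4.5:** For $R\ge43$, cuts of dimension at most seven and all semidefinite cuts together fail to close the planar pattern $H_R$.

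Products of higher degree behave quite differently. Once the three terminals are fixed, every remaining edge is even, and (2) is exact. So multiplying the McCormick inequalities by the eight indicator polynomials of the terminal assignments gives an exact formulation. It has $O(R^2)$ inequalities of degree at most five.

To bound the number of cuts, we duplicate the honeycomb variables. Let $\widehat H_R$ be obtained from $H_R$ by replacing each honeycomb node by two nonadjacent copies. Each copy inherits all adjacencies of the original node. This pattern has $2(R+1)^2+3$ nodes, $6(R+1)^2$ even edges, and the three odd edges between terminals.

**Theorem 4.6:** *Every family that closes $\widehat H_R$ semidefinitely has at least $2^{R/6}$ members of dimension at least $R/6$.*

*Proof.* A *selection* $\pi$ chooses one copy of each honeycomb node. Let $f^\pi$ be $f_R$ written in the selected variables. It is nonnegative and has pattern $\widehat H_R$.

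At a zero of $f^\pi$, the unselected variables may take arbitrary values. These zeros affinely span the whole space. So neither a nonzero semidefinite cut nor a positive constant occurs in a decomposition of $f^\pi$.

Let $g$ occur in such a decomposition, and let $y$ be an unselected variable. Write $g=g_0+y\ell$, where $g_0$ and the affine function $\ell$ do not involve $y$. Both values of $y$ are allowed at every zero of $f^\pi$, so $\ell$ vanishes at all these zeros. Hence $\ell=0$, and $g$ depends only on terminals and selected variables.

By Theorem 4.4, each selection therefore requires a member of the family that depends on at least $R/6$ honeycomb copies, all of them selected. A fixed member has this property for at most a fraction $2^{-R/6}$ of the selections. ∎

### 4.3. The Wheel Expression

In this subsection we use variables with values $\pm1$, which is an affine change of coordinates. Let $N\ge3$ be odd, let $y$ be the hub variable, and let $z_1,\dots,z_N$ be the rim variables, indexed cyclically. The bicycle wheel inequality of [1] corresponds to

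$$h=\sum_i(1+z_iz_{i+1})+(1+y)\sum_iz_i+y-1.$$

For $y=1$, we have $h=\sum_i(1+z_i)(1+z_{i+1})\ge0$. For $y=-1$, we have $h=\sum_i(1+z_iz_{i+1})-2\ge0$, because some two consecutive values on an odd cycle agree. We include a proof of the known facet property.

**Lemma 4.7 [1]:** *Every bilinear expression $g$ in $(y,z)$ that vanishes on the zeros of $h$ is a multiple of $h$.*

*Proof.* When $y=1$, the zeros are the vectors $z$ with no two consecutive entries equal to 1. Evaluating $g$ at those with at most two entries equal to 1 gives

$$g(1,z)=\sum_i\lambda_i(1+z_i)(1+z_{i+1}).$$

The coefficients of products of rim variables do not depend on $y$. Hence

$$g(-1,z)=\sum_i\lambda_i(1+z_iz_{i+1})+L(z)+c$$

for a linear form $L$ and a constant $c$.

Let $z^{(i)}$ be a vector whose only agreeing consecutive pair is $(i,i+1)$. Both $z^{(i)}$ and $-z^{(i)}$ are zeros when $y=-1$. So $L(z^{(i)})=0$ and $2\lambda_i+c=0$. Changing coordinate $i+1$ of $z^{(i)}$ gives one of $\pm z^{(i+1)}$. Thus $L=0$ and all the $\lambda_i$ are equal, which gives $g=\lambda_1h$. ∎

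## 5. Proofs of the Main Theorems

We use two results from extremal graph theory.

**(M)** Every graph with average degree at least $4k$ has a $k$-connected subgraph [11].

A random switching makes half of the edges even in expectation. So (M) implies that a sign pattern with average degree at least $8k$ has, after switching, a $k$-connected subgraph whose edges are all even.

**(L)** In a $10q$-connected graph, any $q$ disjoint pairs of nodes can be joined by disjoint paths [16].

We apply (L) in the following form. In a $12q$-connected graph, let $X$ be a set of at most $2q$ nodes. Then any $q$ pairs from $X$, not necessarily disjoint, can be joined by paths whose interiors are pairwise disjoint and avoid $X$. To see this, give each end of each pair its own neighbour outside $X$, delete $X$, and apply (L) to these neighbours.

### 5.1. Attaching the Terminal Triangle

A *triangle rooted at* $r_1,r_2,r_3$ consists of three disjoint trees, one containing each root, and one edge between each two trees. The parity of side $ij$ is the parity of the resulting path from $r_i$ to $r_j$ within trees $i$ and $j$. The trees can be contracted to their roots without switching at the roots, and this produces a triangle with these parities.

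**Lemma 5.1:** *Suppose a signed graph contains an odd $K_4$, say $K$, and three disjoint paths from $r_1,r_2,r_3$ to branch nodes of $K$. Then each of the four assignments of parities to the sides with odd total is realised by a triangle rooted at $r_1,r_2,r_3$.*

*Proof.* The conclusion is invariant under switching. It also lifts from a minor in which the roots remain distinct. Take a counterexample with the fewest edges.

Call the paths $Q_1,Q_2,Q_3$. We may assume that each meets the branch nodes only at its last node. Let these last nodes be $a,b,c$, and let $d$ be the fourth branch node.

*Step 1: no edge lies both in $K$ and in some $Q_i$.* Such an edge does not join two branch nodes. After switching if necessary, contracting it would give a smaller counterexample.

*Step 2: the paths avoid the interiors of the three segments at $d$.* Otherwise, on one such segment, take the node nearest to $d$ that lies on some $Q_i$. Reroute $Q_i$ from that node along the segment to $d$. By Step 1, an edge of the discarded part of $Q_i$ can be deleted, giving a smaller counterexample.

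*Step 3: no $Q_i$ has a subpath $E$, internally disjoint from $K$, that joins an interior node of a segment to a node of $K$ outside that segment.*

Suppose there is one. By Step 2 and symmetry, $E$ joins an interior node $p$ of segment $ab$ to a node $q\ne a$ of segment $ac$. Let $\Gamma$ be the cycle formed by $E$ and the paths of $K$ from $a$ to $p$ and from $a$ to $q$ along these segments.

- If $\Gamma$ is even, add $E$ to $K$ and remove the path from $a$ to $q$. This gives a subdivision $K'$ of $K_4$ with branch nodes $p,b,c,d$. Its triangles $pbd$ and $bcd$ are old odd cycles. Its triangle $pbc$ differs from the old triangle $abc$ by $\Gamma$, so it is odd.
- If $\Gamma$ is odd, add $E$ to $K$ and remove segment $bc$. This gives a subdivision $K'$ with branch nodes $a,p,q,d$. Its triangles $apd$ and $aqd$ are old odd cycles, and its triangle $apq$ is $\Gamma$.

The parities of the four triangles sum to an even number, so in both cases $K'$ is an odd $K_4$. It contains the three old segments at $d$, and it omits some edge $e$ of $K$. By Step 1, the paths $Q_i$ survive the deletion of $e$.

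We claim that, after deleting $e$, there are three disjoint paths from the roots to branch nodes of $K'$. Otherwise Menger's theorem gives a set $Z$ of at most two nodes meeting all paths from roots to these branch nodes.

Extend each $Q_i$ along its old segment to $d$. By Step 2, the three extended paths share only $d$, so $d\in Z$. The other node of $Z$, if there is one, lies on at most one $Q_i$. It also lies on at most one of the three segments of $K'$ at $d$.

The ends $a,b,c$ lie on three different segments of $K'$ at $d$. So for some $i$, both $Q_i$ and the segment containing its end avoid $Z$, apart from $d$ itself. Following $Q_i$ and then this segment away from $d$ reaches a branch node of $K'$ without meeting $Z$. This contradiction proves the claim. Deleting $e$ now gives a smaller counterexample, which proves Step 3.

*Step 4: completion.* Let $p_i$ be the first node of $Q_i$ on $K$. By Step 3, either $p_i$ is the last node of $Q_i$, or it is interior to a segment having that last node as an end.

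We can therefore route the three nodes $p_i$ disjointly along $K$ to $a,b,c$. If two of them lie inside the same segment, send them to its two ends in the order in which they occur. Contracting these routes and the initial parts of the $Q_i$ leaves an odd $K_4$ with the roots at $a,b,c$.

Its triangle $abc$ realises one assignment with odd total. If we instead include segment $ad$ in the tree at $a$, we can replace sides $ab$ and $ac$ by the routes through $d$. Both sides change parity, because triangles $abd$ and $acd$ are odd. The same construction at $b$ and at $c$ gives the remaining two assignments. So the graph was not a counterexample. ∎

### 5.2. Dense Sign Patterns

**Lemma 5.2:** *Let $\Sigma$ have $n$ nodes, and let $K$ be an odd $K_4$ in $\Sigma$ with the fewest nodes. At most $616n$ edges of the underlying simple graph have an end in $K$.*

*Proof.* First suppose a node $z$ outside $K$ has seven neighbours on one segment. Take the first, fourth and seventh of these, and fix one edge from $z$ to each. Each pair of them forms a cycle with $z$ and the intervening part of the segment.

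The parities of these three cycles sum to an even number, so one cycle is even. Rerouting the segment through $z$ along that cycle preserves its parity, removes at least two nodes, and adds one. This contradicts minimality. So each node outside $K$ has at most 36 neighbours in $K$.

Next suppose the graph induced on the nodes of $K$ has average degree at least 1160. By (M), after switching it contains a 145-connected subgraph $D$ with only even edges.

For each segment that meets $D$, let $\alpha$ and $\beta$ be its first and last nodes in $D$.

- If the part from $\alpha$ to $\beta$ is even, record the pair $(\alpha,\beta)$.
- If it is odd, some subpath between consecutive nodes of $D$ on the segment is odd. Let its ends be $\alpha'$ and $\beta'$, in order. Retain this subpath and record the pairs $(\alpha,\alpha')$ and $(\beta',\beta)$.

In either case, retain the parts of the segment before $\alpha$ and after $\beta$. Segments that miss $D$ are retained whole.

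We have recorded at most 12 pairs, on at most 24 nodes. Delete from $D$ one node that is in no recorded pair. The remaining graph is 144-connected, so (L) joins the recorded pairs by internally disjoint even paths. A pair of equal nodes is joined by a trivial path.

These paths and the retained parts form a subdivision of $K_4$ with the same segment parities as $K$. Its node set is a proper subset of that of $K$, which again contradicts minimality.

Thus at most $580n$ edges have both ends in $K$, and at most $36n$ have exactly one end in $K$. ∎

*Proof of Theorem 3.5(b).* Choose $K$ as in Lemma 5.2. Deleting its nodes leaves a graph with average degree at least

$$900(R+1)^2-1232\ \ge\ 576(R+1)^2.$$

Put $q=6(R+1)^2$. By (M), after switching there is a $12q$-connected subgraph $D$ that is disjoint from $K$ and has only even edges.

Since $\Sigma$ is 3-connected, there are three disjoint paths from $D$ to the branch nodes of $K$. Choose them to meet $D$ only at their first nodes $r_1,r_2,r_3$.

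Apply Lemma 5.1 to the union of $K$ and these paths. We obtain a triangle rooted at $r_1,r_2,r_3$ with three odd sides. It meets $D$ only in the roots.

The even edges of $\widehat H_R$ form a graph with $q$ edges and at most $2q$ nodes. By (L), $D$ contains a subdivision of this graph with terminal $t_j$ placed at $r_j$. Every edge of the subdivision is even.

Contracting the subdivision and the rooted triangle shows that $\widehat H_R$ is a minor of $\Sigma$. Theorem 4.6 and Lemma 3.4 complete the proof. ∎

### 5.3. Unrestricted Signs

**Lemma 5.3:** *If $G$ has no path with more than $\ell$ nodes, then the cuts of dimension at most $2^{\ell^2+\ell}$ close $G^\pm$.*

*Proof.* The nonnegative expressions with pattern $G^\pm$ form a pointed polyhedral cone. It is enough to bound the dimension of an expression $f$ that spans an extreme ray.

Take a depth-first search forest of $G$. It has at most $\ell$ levels, and every edge of $G$ joins a node to one of its ancestors.

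Let $A$ consist of one node and all its ancestors, and put $j=|A|$. Among the subtrees rooted at the children of this node, let $B_1,\dots,B_m$ be those containing a variable on which $f$ depends. We also allow $A=\emptyset$, in which case the subtrees are the components of the forest.

Let $f_i\neq0$ be the sum of the terms of $f$ that involve $B_i$. It depends only on the variables in $A\cup B_i$. Let $\mu_i$ be its minimum over the binary variables in $B_i$, so that $\mu_i$ is a function on $\{0,1\}^A$.

Suppose $m\ge2^j+2$. Then there is a nonzero vector $\lambda$ with $\lambda_m=0$ and $\sum_i\lambda_i\mu_i=0$. For small $\varepsilon>0$, consider the two expressions

$$f\pm\varepsilon\sum_i\lambda_if_i.$$

After minimising over $B_1\cup\dots\cup B_m$, each gives the same function as $f$. So both are nonnegative. Neither is proportional to $f$, because $f_m$ is unchanged and some other $f_i$ is rescaled. This contradicts extremality.

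Hence $m\le2^j+1\le2^{j+1}$. Each level of the forest therefore contains at most $2^{\ell(\ell+1)/2}$ variables on which $f$ depends. The total is at most $2^{\ell^2+\ell}$. ∎

*Proof of Theorem 3.8(a).* We use two structural results.

The first is Tutte's standard decomposition. Every graph $G$ has a tree decomposition in which adjacent bags share at most two nodes, and each torso is a minor of $G$ that is 3-connected or has at most three nodes. Here the *torso* of a bag is its induced subgraph, with an edge added on each pair that it shares with an adjacent bag.

The second is due to Ding, Dziobiak and Wu [5]. For every $N$ there is an $\ell$ such that every 3-connected graph with a path on more than $\ell$ nodes has a $W_N$ minor. We take $\ell\ge3$.

If $G$ has no $W_N$ minor, it follows that no torso has a path on more than $\ell$ nodes.

Let $f\ge0$ have pattern $G^\pm$. Take a leaf bag $B$, and let $S$ be its intersection with the adjacent bag. Let $f_1$ be the sum of the terms of $f$ that involve $B\setminus S$, and let $\mu$ be the minimum of $f_1$ over these binary variables.

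Since $|S|\le2$, the function $\mu$ is a bilinear expression on $S$. Both summands in

$$f=(f_1-\mu)+(f-f_1+\mu)$$

are nonnegative. The first is supported on the torso of $B$, and the second on the union of the other torsos.

Repeating this step writes $f$ as a sum of nonnegative expressions, each supported on a single torso. Lemma 5.3 applies to each of them, so $k=2^{\ell^2+\ell}$ suffices. ∎

*Proof of Theorem 3.8(b).* The pattern $W_N^\pm$ is a minor of $G^\pm$. By Lemma 3.4, we may assume $G=W_N$.

By Lemma 4.7, every cut in a decomposition of the wheel expression $h$ is a multiple of $h$. A nonzero semidefinite cut cannot occur. Its underlying affine function would vanish on the zeros of $h$, and would then itself be a multiple of $h$, which is not affine.

So the family contains a positive multiple of $h$. The same argument applies to each of the $2^N$ expressions obtained by changing the signs of rim variables. No two of these are positive multiples of one another, and each has dimension $N+1$. ∎

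## 6. Conclusion

The cycle test of Misener, Smadbeck and Floudas identifies the sign patterns for which the termwise relaxation is exact. For dense 3-connected patterns, we have shown that only one further case can be closed by cuts of bounded dimension. That case is the absence of an odd $K_4$, where triangle inequalities already suffice. Every other such pattern of average degree $\delta$ needs $2^{\Omega(\sqrt\delta)}$ cuts, whatever their dimension and even with semidefinite cuts available. With unrestricted signs on a minor-closed class of graphs, wheels are the only obstruction.

These theorems do not say that cuts of dimension four to seven are ineffective on particular instances. They say that, on dense 3-connected patterns, raising the dimension by a bounded amount gives no new guarantee of exactness. The honeycomb also shows that products of higher degree can succeed at small size where every small family of bilinear cuts fails.

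The classification of sparse patterns with prescribed signs remains open. In particular, we have not proved that large treewidth can replace large average degree in Theorem 3.5.
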